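\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\ii}{{\rm i}}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[Joint CLT for quadratic forms]{A Short Proof of the Joint Central Limit Theorem for Several Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Residual-based tests for series correlation rest on a joint central limit theorem for quadratic forms. Yin derived such a theorem by truncation and the enumeration of graphs, and related results are usually proved with martingales. This paper gives a short proof that uses neither. A variance bound and a first-order Taylor expansion show that the off-diagonal terms asymptotically multiply the characteristic function by a Gaussian factor. What remains is a sum of independent vectors. The argument needs only bounded fourth moments and bounded spectral norms, and it yields necessary and sufficient conditions for asymptotic normality. An example shows that a tail condition, which is used in Yin's proof but missing from the statement, cannot simply be omitted.
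\end{abstract}

\maketitle

\section{Introduction}

Many diagnostic statistics in linear regression are functions of a few quadratic forms in the errors. In the model $\mb Y=\mb X\beta+\bs\varepsilon$ with $n$ observations, the least squares residuals are $\mb e=\mb R\bs\varepsilon$, where $\mb R=\mb I_n-\mb X(\mb X'\mb X)^{-1}\mb X'$. If $\mb P_\tau$ denotes the matrix of the shift by $\tau$ places, then
\begin{equation}\label{gamma}
\gamma_\tau=\sum_{j=\tau+1}^ne_je_{j-\tau}=\bs\varepsilon'\mb R\mb P_\tau\mb R\bs\varepsilon .
\end{equation}
To calibrate a test of Durbin--Watson or Box--Pierce type, one needs the joint law of several $\gamma_\tau$. For an arbitrary design, little is known about the matrices in \eqref{gamma} except that their spectral norms are at most one.

For this purpose Yin \cite[Theorem 4.1]{Yin} stated a joint central limit theorem (CLT) for quadratic forms whose matrices have bounded spectral norms. The variables have bounded fourth moments, need not be identically distributed, and may be dependent from one form to another. The proof truncates and rescales the variables and then computes all mixed moments by classifying graphs.

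This paper replaces that argument with a simple device. We multiply the off-diagonal part of the forms by a parameter $t\in[0,1]$ and leave the diagonal part alone. As a function of $t$, the characteristic function approximately satisfies the differential equation of a Gaussian characteristic function. Its initial value is the characteristic function of a sum of independent vectors, to which the classical CLT applies.

One point about the statement should be made at the outset. Read literally, Theorem 4.1 of \cite{Yin} is false, even for the identity matrix, because its truncation step uses a tail estimate that bounded fourth moments do not imply. We work under the assumptions of \cite{Yin}, without its lower bound on the variance, and prove its conclusion in every case in which that conclusion is true. This includes all arrays that satisfy the tail estimate.

\section{The joint CLT for quadratic forms}

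\subsection{A review of earlier proofs}

Normal limits for a single form in independent variables were obtained by Whittle \cite{Whittle} and de Jong \cite{deJong}, among others. For several forms, the method of moments was used by Bai and Yao \cite{BY}, Wang, Su and Yao \cite{WSY} and Yin \cite{Yin}.

The simplest earlier proof we know that handles nonzero diagonals, bounded spectral norms and only four moments is the martingale proof of Baik and Silverstein \cite{BS}. It was adapted to non-identically distributed variables by O'Rourke, Renfrew and Soshnikov \cite{ORS}, and to vectors of bilinear forms by Johnstone and Yang \cite{JY}; see also Kelejian and Prucha \cite{KP}. It invokes the martingale CLT, verifies a Lindeberg condition for the dependent increments, and proves a law of large numbers for their conditional variances. The last step involves the triangular part of the matrix, which is controlled in \cite{BS} by a theorem of Mathias \cite{Mathias}.

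A second route compares the form with one in Gaussian variables, which must then be analyzed separately; see Rotar' \cite{Rotar} and G\"otze and Tikhomirov \cite{GT1,GT2}. A third is Stein's method, which gives explicit error bounds; see \cite{SZ,Dung} for vanishing diagonals and \cite{DE,PS} for general ones.

Our proof borrows two ideas from the third route. Deriving a differential equation for the characteristic function is Tikhomirov's version of Stein's method \cite{Tikh}. Removing one variable at a time from a quadratic form is also standard, and the closest formulation we know is the Stein coupling of Chen and R\"ollin \cite[Section 3.2.3]{CR}. What we add is the treatment of the diagonal as an initial condition. As a result, the part of the proof that deals with dependence needs no tail estimates at all.

\subsection{Assumptions and results}

Fix $q\ge1$. For $1\le j\le n$, let $x_j=(\varepsilon_j^{(1)},\dots,\varepsilon_j^{(q)})'$ be a real random vector, whose law may depend on $n$. For $1\le l\le q$, let $\mb A_l=(a_{jk}^{(l)})$ be a real nonrandom $n\times n$ matrix, not necessarily symmetric, and put
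$$Q_l=\sum_{j,k=1}^na_{jk}^{(l)}\varepsilon_j^{(l)}\varepsilon_k^{(l)}.$$
The assumptions are those of \cite{Yin}.
\begin{itemize}
\item[(a)] Each $\varepsilon_j^{(l)}$ has mean $0$ and variance $1$, and $\sup_{n,j,l}\E(\varepsilon_j^{(l)})^4<\infty$.
\item[(b)] The vectors $x_1,\dots,x_n$ are independent.
\item[(c)] $\sup_{n,l}\|\mb A_l\|<\infty$, where $\|\cdot\|$ is the spectral norm.
\end{itemize}
The coordinates of a single $x_j$ may be arbitrarily dependent. Split the centered vector of forms into its diagonal and off-diagonal parts,
$$Z_n=n^{-1/2}\big(Q_l-\tr\mb A_l\big)_{l\le q}=D_n+W_n,$$
where
$$D_n=\frac1{\sqrt n}\sum_{j=1}^ng_j,\qquad g_j=\Big(a_{jj}^{(l)}\big((\varepsilon_j^{(l)})^2-1\big)\Big)_{l\le q}.$$
By Lemma \ref{var} below, $Z_n$, $D_n$ and $W_n$ have bounded second moments, so they are tight.

Since the covariance matrices need not converge, we use the following terms. A tight sequence $Y_n$ is \emph{asymptotically normal} if each of its subsequential limits in law is normal, possibly singular. It is \emph{asymptotically} $N(0,\Cov\,Y_n)$ if
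$$\E e^{\ii\alpha'Y_n}-e^{-\Var(\alpha'Y_n)/2}\to0\qquad\text{for every }\alpha\in\mathbb R^q.$$

\begin{thm}\label{main}
Assume {\rm(a)--(c)}. For every $\alpha\in\mathbb R^q$,
\begin{equation}\label{factor}
\E e^{\ii\alpha'Z_n}=e^{-\Var(\alpha'W_n)/2}\,\E e^{\ii\alpha'D_n}+O(n^{-1/4}).
\end{equation}
Consequently, $Z_n$ is asymptotically normal if and only if
\begin{equation}\tag{N}\label{N}
\sum_{j=1}^nP\big(|g_j|>\delta\sqrt n\big)\to0\qquad\text{for every }\delta>0,
\end{equation}
and $Z_n$ is asymptotically $N(0,\Cov\,Z_n)$ if and only if
\begin{equation}\tag{L}\label{L}
\frac1n\sum_{j=1}^n\E\Big(|g_j|^2I\big(|g_j|>\delta\sqrt n\big)\Big)\to0\qquad\text{for every }\delta>0.
\end{equation}
\end{thm}

The proof in \cite{Yin} starts from the assertion that
\begin{equation}\label{tail}
n\max_{j,l}P\big(|\varepsilon_j^{(l)}|\ge\delta n^{1/4}\big)\to0\qquad\text{for every }\delta>0.
\end{equation}
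Since $|g_j|\le C\big(1+\max_l(\varepsilon_j^{(l)})^2\big)$, condition \eqref{tail} implies \eqref{N}. By the same inequality, \eqref{L} holds whenever the fourth powers $(\varepsilon_j^{(l)})^4$ are uniformly integrable. This covers variables with bounded moments of some order above four, and variables drawn from finitely many fixed laws. In particular, it covers the forms \eqref{gamma} for any nonrandom design and i.i.d.\ errors with a finite fourth moment.

Yin also assumes that some $\Var(Q_l)$ is of order $n$. We do not need this. Such a bound matters only for standardization: if \eqref{L} holds and $\Var(\alpha'Z_n)$ stays away from zero, then $\alpha'Z_n/\sqrt{\Var(\alpha'Z_n)}$ tends in law to $N(0,1)$.

\subsection{Proof of Theorem \ref{main}}

Fix $\alpha\in\mathbb R^q$. All constants implied by $O(\cdot)$ depend only on $q$, $\alpha$ and the bounds in (a) and (c). The proof has three steps.

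\subsubsection{Step 1: A variance bound}

Stack $x_1,\dots,x_n$ into one vector $\mb x\in\mathbb R^{nq}$. Its covariance matrix $\mb\Gamma$ is block diagonal with blocks $\Gamma_j=\E x_jx_j'$, and $\|\mb\Gamma\|\le q$. Let $\mu=\sup_{n,j}\E|x_j|^4$, which is finite by (a).

\begin{lemma}\label{var}
If $\mb M$ is a real symmetric nonrandom $nq\times nq$ matrix, then
$$\Var(\mb x'\mb M\mb x)\le2\mu\tr\mb M^2\le2\mu\rank(\mb M)\|\mb M\|^2.$$
\end{lemma}

\begin{proof}
In terms of $q\times q$ blocks, $\mb x'\mb M\mb x=\sum_jx_j'M_{jj}x_j+2\sum_{j<k}x_j'M_{jk}x_k$. The summands are uncorrelated because the $x_j$ are independent and centered. Moreover, $\E(x_j'M_{jk}x_k)^2\le\mu\tr(M_{jk}M_{jk}')$ for all $j,k$. Adding these bounds proves the lemma.
\end{proof}

Let $\mb B$ be the symmetric matrix with blocks
$$B_{jj}=0,\qquad B_{jk}=\diag\Big(\alpha_l\big(a_{jk}^{(l)}+a_{kj}^{(l)}\big)\Big)_{l\le q}\quad(j\ne k).$$
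Up to the order of the coordinates, $\mb B$ is the direct sum of the matrices $\alpha_l(\mb A_l+\mb A_l'-2\diag\mb A_l)$, so $\|\mb B\|=O(1)$. Define
$$d_j=\alpha'g_j,\qquad u_j=\sum_{k\ne j}B_{jk}x_k,\qquad y_j=x_j'u_j.$$
Then $d_j$ is a function of $x_j$, and $u_j$ is independent of $x_j$. The variable $y_j$ collects the terms of $\sqrt n\,\alpha'W_n=\sum_{k<m}x_k'B_{km}x_m$ that involve $x_j$. The terms of this sum are uncorrelated, and each occurs in exactly two of the $y_j$. Hence
\begin{equation}\label{W}
\alpha'W_n=\frac1{2\sqrt n}\sum_jy_j,\qquad\sigma^2:=\Var(\alpha'W_n)=\frac1{2n}\sum_j\E y_j^2.
\end{equation}
Since $u_j$ is the $j$th block of $\mb B\mb x$, the variable $|u_j|^2$ is a quadratic form in $\mb x$ whose matrix has bounded norm and rank at most $q$. Its mean is therefore bounded, and so is its variance by Lemma \ref{var}. Thus
\begin{equation}\label{moments}
\E|u_j|^4=O(1),\qquad\E y_j^4\le\mu\,\E|u_j|^4=O(1),\qquad\E d_j^2=O(1),
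\end{equation}
where the last bound is immediate from (a) and (c). In particular, $\sigma^2=O(1)$.

\subsubsection{Step 2: A differential equation}

For $0\le t\le1$, put
$$F=e^{\ii\alpha'(D_n+tW_n)},\qquad\psi(t)=\E F,\qquad\xi_j=d_j+ty_j.$$
Then $F=F_je^{\ii\xi_j/\sqrt n}$, where $F_j$ has modulus one and does not involve $x_j$. Let $\E_j$ denote integration over $x_j$ alone. We have
$$\E_jy_j=0,\qquad V_j:=\E_j(y_j\xi_j)=c_j'u_j+t\,u_j'\Gamma_ju_j,$$
where $c_j=\E(d_jx_j)=O(1)$. It follows that
\begin{equation}\label{key}
\begin{aligned}
\E(y_jF)&=\E\Big(y_jF_j\Big(1+\frac{\ii\xi_j}{\sqrt n}\Big)\Big)+O(n^{-3/4})\\
&=\frac{\ii}{\sqrt n}\E(V_jF_j)+O(n^{-3/4})\\
&=\frac{\ii}{\sqrt n}\E(V_jF)+O(n^{-3/4}).
\end{aligned}
\end{equation}
The first line uses $|e^{\ii s}-1-\ii s|\le\min(2|s|,s^2/2)\le|s|^{3/2}$ and H\"older's inequality,
$$\E\big(|y_j||\xi_j|^{3/2}\big)\le(\E y_j^4)^{1/4}(\E\xi_j^2)^{3/4}=O(1).$$
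The second line applies $\E_j$. The third uses $|F-F_j|\le|\xi_j|/\sqrt n$ and $\E|V_j\xi_j|=O(1)$, which holds because $V_j$ and $\xi_j$ have bounded second moments by \eqref{moments}.

Differentiating under the expectation and using \eqref{W} and \eqref{key}, we get
$$\frac{d\psi}{dt}=\frac{\ii}{2\sqrt n}\sum_j\E(y_jF)=-\E(VF)+O(n^{-1/4}),$$
where, with $\mb c=(c_1',\dots,c_n')'$,
$$V=\frac1{2n}\sum_jV_j=\frac{\mb c'\mb B\mb x+t\,\mb x'\mb B\mb\Gamma\mb B\mb x}{2n}.$$
Since $\E V_j=t\,\E y_j^2$, we have $\E V=t\sigma^2$. The linear term in the numerator has variance at most $q\|\mb B\|^2|\mb c|^2=O(n)$, and the quadratic term has variance $O(n)$ by Lemma \ref{var}. Therefore $\E|V-t\sigma^2|=O(n^{-1/2})$, and
$$\frac{d\psi}{dt}=-t\sigma^2\psi(t)+O(n^{-1/4})\qquad\text{uniformly in }0\le t\le1.$$
Multiply by $e^{t^2\sigma^2/2}$, which is bounded, and integrate over $[0,1]$. This gives $\psi(1)=e^{-\sigma^2/2}\psi(0)+O(n^{-1/4})$, which is \eqref{factor}.

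\subsubsection{Step 3: The independent sum}

We now use the classical CLT for independent summands.

\begin{lemma}\label{classical}
For each $n$, let $g_1,\dots,g_n$ be independent centered vectors in $\mathbb R^q$, with $\sup_{n,j}\E|g_j|^2<\infty$, and let $D_n=n^{-1/2}\sum_jg_j$. Then $D_n$ is asymptotically normal if and only if \eqref{N} holds. It is asymptotically $N(0,\Cov\,D_n)$ if and only if \eqref{L} holds.
\end{lemma}

For scalar sums whose laws and variances converge, these are the normal convergence criterion and the Lindeberg--Feller theorem; see \cite[Theorems 5.15 and 5.12]{Kall} or \cite[\S\S26 and 21]{GK}. Both apply because each summand has variance $O(1/n)$. The form above follows by passing to subsequences and linear combinations, since each of \eqref{N} and \eqref{L} holds for the $g_j$ exactly when it holds for all projections $\alpha'g_j$.

It remains to transfer the two properties between $D_n$ and $Z_n$. Every subsequence has a further subsequence along which $Z_n\to Z$ and $D_n\to D$ in law and $\Cov\,W_n\to\Sigma$. By \eqref{factor},
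$$\E e^{\ii\alpha'Z}=e^{-\alpha'\Sigma\alpha/2}\,\E e^{\ii\alpha'D}\qquad\text{for all }\alpha.$$
One of these characteristic functions is the exponential of a polynomial of degree at most two exactly when the other is. So $Z$ is normal if and only if $D$ is, and the first equivalence follows.

Finally, $\alpha'D_n$ and $\alpha'W_n$ are uncorrelated, as in the proof of Lemma \ref{var}. Hence \eqref{factor} gives
$$\E e^{\ii\alpha'Z_n}-e^{-\Var(\alpha'Z_n)/2}=e^{-\sigma^2/2}\Big(\E e^{\ii\alpha'D_n}-e^{-\Var(\alpha'D_n)/2}\Big)+o(1).$$
Since $\sigma^2$ is bounded, the second equivalence follows. \qed

\subsection{Why a tail condition is needed}

Take $q=1$ and $\mb A_1=\mb I_n$. Given numbers $b_j\ge1$, let
$$\varepsilon_j=s_j\big(1+b_j\eta_j-b_j^{-1}\big)^{1/2},$$
where the $s_j$ are symmetric random signs, the $\eta_j$ are Bernoulli variables with means $b_j^{-2}$, and all of them are independent. Then $\E\varepsilon_j=0$, $\E\varepsilon_j^2=1$ and $\E\varepsilon_j^4=2-b_j^{-2}$, so (a)--(c) hold.

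First let $b_j=\sqrt j$. Then $\Var(Q_1)=\sum_{j\le n}(1-1/j)\sim n$, so all the hypotheses of \cite[Theorem 4.1]{Yin} are satisfied. However,
$$Z_n\ge-\frac1{\sqrt n}\sum_{j=1}^n\frac1{\sqrt j}\ge-2,\qquad\E Z_n^4\le3+\frac1{n^2}\sum_{j=1}^nj\le4.$$
Every subsequential limit of $Z_n$ therefore has variance one and is supported in $[-2,\infty)$. No such law is normal. Here $nP(|\varepsilon_n|\ge n^{1/4})=1$, so \eqref{tail} fails.

Next let $b_j=n$ for all $j\le n$. Now \eqref{tail} holds and $\Var(Z_n)\to1$, but $Z_n=-n^{-1/2}$ with probability at least $1-1/n$. The limit is the point mass at zero. Thus \eqref{tail} does not identify the limiting covariance, which is why Theorem \ref{main} distinguishes \eqref{N} from \eqref{L}.

\section{Conclusion and remarks}

Under assumptions (a)--(c), a vector of quadratic forms obeys the CLT exactly when its diagonal part does. The only estimate on quadratic forms in the proof is Lemma \ref{var}, which is already needed to see that $\Var(Q_l)=O(n)$. The only CLT quoted is the one for independent sums.

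Compared with \cite{Yin}, the proof dispenses with truncation, rescaling, higher moments and graphs. Compared with \cite{BS}, it dispenses with the martingale CLT and with the Lindeberg condition for dependent increments. The indices are treated symmetrically, so no triangular matrix appears, and the bound $\|\mb B\mb\Gamma\mb B\|\le q\|\mb B\|^2$ takes the place of Mathias's theorem. Compared with the replacement method, it needs no auxiliary Gaussian array and no separate limit theorem for Gaussian forms. We have not tried to optimize the rate in \eqref{factor}; for Berry--Esseen bounds, see \cite{GT2,PS,SZ}.

Step 2 uses only that $d_j$ is a function of $x_j$ with bounded second moment. Taking $d_j=\theta'g_j$ for an arbitrary $\theta\in\mathbb R^q$ gives
$$\E e^{\ii(\theta'D_n+\alpha'W_n)}=e^{-\Var(\alpha'W_n)/2}\,\E e^{\ii\theta'D_n}+O(n^{-1/4}).$$
So the off-diagonal part is asymptotically normal and asymptotically independent of the diagonal part, even when the latter has no normal limit.

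\end{document}
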